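\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\relu}{\textsc{ReLU}}
\newcommand{\step}{\textsc{Step}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\K}{\mathcal K}
\newcommand{\vote}{\mathtt{vote}}
\newcommand{\enc}{\mathtt{encode}}
\newcommand{\rd}{\mathtt{read}}
\newcommand{\id}{\mathrm{id}}

\title{Minimum Width for Universal Approximation\\ with a Single Threshold Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks need more width to approximate continuous functions in the uniform norm than in $L^p$, and the gap can be linear in the dimension.
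Threshold activations are known to bring the width down to $\max\{d_x+1,d_y\}$, where $d_x$ and $d_y$ are the input and output dimensions, but the number of threshold neurons used grows without bound with the accuracy.
We prove that one threshold neuron in the entire network is enough: for all $d_x$ and $d_y$, the minimum width of $\relu$ networks with a single threshold neuron is exactly $\max\{d_x+1,d_y\}$.
The same width suffices for every nonaffine piecewise $C^2$ activation, and it is optimal for the monotone ones.
For residual networks with one neuron per block, two threshold neurons attain the smallest possible width $\max\{d_x,d_y\}$, provided this is at least two.
The proof uses one bit, a majority vote over the input coordinates, to halve the dimension of the input.
\end{abstract}

\section{Introduction}

The universal approximation theorem has two forms. One fixes the depth of a network and lets its width grow \citep{leshno93}. The other fixes the width and lets the depth grow \citep{lu17,hanin17,kidger20}. In the second form, universality begins at a critical width $\wmin$, which depends on the input dimension $d_x$, the output dimension $d_y$, the activation, and the norm.

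\citet{park21} found that the norm matters. For $\relu$ networks in $L^p(\R^{d_x},\R^{d_y})$ they proved $\wmin=\max\{d_x+1,d_y\}$, and they showed that this width can be too small in the uniform norm. They also showed that the formula becomes correct in the uniform norm once the threshold activation $\step(u)=\mathbf 1[u\ge0]$ is allowed. Later work has shown that the obstruction to uniform approximation is topological, and that it can nearly double the width \citep{hwang23,chu26}.

Width can therefore be traded for discontinuity, and it is natural to ask at what rate. The construction of \citet{park21} rounds every input coordinate to a fine grid and spends one $\step$ neuron per grid value. The number of discontinuities thus grows with both the dimension and the accuracy. One might expect a gradual trade-off, in which each threshold neuron saves a little width. We show that the first threshold neuron already gives the entire saving.

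\subsection{What is known about width and discontinuity?}

Table~\ref{tab} collects bounds for uniform approximation on a cube.

\begin{table}[t]
\caption{Bounds on the minimum width for uniform approximation. ``Jumps'' counts the jump discontinuities of the activations that are used, summed over all neurons.}\label{tab}
\centering\footnotesize
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Reference} & \textbf{Network} & \textbf{Jumps} & \textbf{Bounds}\\ \hline\hline
\citet{hanin17} & $\relu$ & 0 & $d_x+1\le\wmin\le d_x+d_y$\\
\citet{hwang23} & $\relu$ & 0 & $\wmin\le\max\{2d_x+1,d_y\}+1$\\
\citet{chu26} & $\relu$ & 0 & $\wmin=d_x+d_y$ $^{\dag}$\\
\citet{park21} & $\relu$+$\step$ & unbounded & $\wmin=\max\{d_x+1,d_y\}$\\
\citet{cai23} & $\relu$+\textsc{Floor} & unbounded & $\wmin=\max\{d_x,d_y,2\}$\\
\citet{zhou26} & residual $\relu$ & 0 & $\wmin\le\min\{d_x+d_y,\max\{2d_x+1,d_y\}\}$\\ \hline\hline
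\textbf{Theorem~\ref{thm:relu}} & $\relu$+$\step$ & \textbf{1} & $\wmin=\max\{d_x+1,d_y\}$\\
\textbf{Theorem~\ref{thm:general}} & $\rho$+$\step$ $^{\ddag}$ & \textbf{1} & $\wmin\le\max\{d_x+1,d_y\}$, tight for monotone $\rho$\\
\textbf{Theorem~\ref{thm:res}} & residual $\relu$+$\step$ & \textbf{2} & $\wmin=\max\{d_x,d_y\}$ if this is at least $2$\\ \hline
\end{tabular}

\smallskip
$^\dag$ for $d_x\in\{2,3,4,7,8\}$ and $d_y\le d_x$.\qquad $^\ddag$ $\rho$ is nonaffine and piecewise $C^2$.
\end{table}

\paragraph{Continuous activations.}
Width $d_x+d_y$ suffices for $\relu$ \citep{hanin17}, and width $d_x+d_y+1$ suffices for a broad class of activations \citep{kidger20}. \citet{hwang23} reduced the leaky $\relu$ problem to a question about embeddings, proved upper bounds of the form $\max\{2d_x+1,d_y\}+O(1)$, and showed that $\wmin=4$ for $d_x=d_y=2$. \citet{kim24} proved $\wmin>d_y$ for $d_x<d_y\le2d_x$. Recently, \citet{chu26} used immersions of projective spaces to prove $\wmin=d_x+d_y$ in several further dimensions. For residual networks with one neuron per block, width $\max\{d_x,d_y\}$ suffices in $L^p$ \citep{lin18,zhou26}, but the known uniform bound is about twice as large when $d_x=d_y$ \citep{zhou26}.

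\paragraph{Discontinuous activations.}
The constructions of \citet{park21} and \citet{cai23} avoid the topological obstruction by mapping the domain to a finite set, with $\step$ and \textsc{Floor} respectively. The remaining task is memorization.

\paragraph{Limitations of quantization.}
A network with $s$ threshold neurons has at most $2^s$ continuous branches. It cannot map a cube to arbitrarily many isolated codewords, so the approach above cannot work with bounded $s$. To our knowledge, no fixed number of threshold neurons was known to reduce the minimum width.

\subsection{Summary of results}
\begin{itemize}
\item Theorem~\ref{thm:relu} determines the minimum width of $\relu$ networks with at most $s$ threshold neurons, for every $s\ge1$ and all dimensions. It equals $\max\{d_x+1,d_y\}$ and does not depend on $s$. For $d_x=d_y=d$, one neuron lowers the width from at least $\lfloor3d/2\rfloor$ to $d+1$.
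\item Theorem~\ref{thm:general} gives the same upper bound for every nonaffine piecewise $C^2$ activation, including sigmoid, tanh, GELU and leaky $\relu$, with a matching lower bound for monotone activations.
\item Theorem~\ref{thm:res} shows that two threshold neurons make residual networks uniformly universal at width $\max\{d_x,d_y\}$, with no padding beyond what the output requires.
\item Corollary~\ref{cor:moe} is a consequence for continuous networks: a gated mixture of two networks of width $\max\{d_x+1,d_y\}$ is uniformly universal.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:upper} describes the coding scheme behind the upper bounds, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:conclusion} lists what remains open. The remaining proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

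\section{Problem setup and notation}\label{sec:setup}

Let $\K=[0,1]^{d_x}$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. A \emph{network} is a map
\[
f=t_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ t_1,\qquad L\ge2,
\]
where each $t_\ell$ is affine and each $\sigma_\ell$ applies an activation to every coordinate. It has \emph{width $w$} if every hidden layer has at most $w$ neurons. In a \emph{$\rho$ network} all neurons use $\rho$. In a \emph{$\rho$+$\step_s$ network}, at most $s$ neurons \emph{in all layers combined} use $\step$, and the others use $\rho$.

A \emph{residual $\relu$+$\step_s$ network of width $w$} consists of an affine map $\R^{d_x}\to\R^w$, a sequence of blocks
\[
z\mapsto z+\rho(\langle a,z\rangle+c)\,v,\qquad a,v\in\R^w,\quad c\in\R,
\]
and an affine map $\R^w\to\R^{d_y}$. At most $s$ blocks have $\rho=\step$, and the others have $\rho=\relu$.

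A class of networks is \emph{dense} in $C(\K,\R^{d_y})$ if for every continuous $f^*$ and every $\varepsilon>0$ it contains an $f$ with $\|f(x)-f^*(x)\|\le\varepsilon$ for all $x\in\K$. No exceptional set is allowed. By rescaling and Tietze's theorem, our upper bounds extend to all compact domains.

An activation is \emph{piecewise $C^2$} if it is continuous and $\R$ is a locally finite union of closed intervals on each of which it is $C^2$. A \emph{polyhedron} is a finite union of simplices, and PL stands for continuous and piecewise linear. A \emph{shear} in direction $v\neq0$ is a map
\[
z\mapsto z+g(z)v,\qquad\text{where $g:\R^w\to\R$ is continuous and $g(z+\tau v)=g(z)$ for all $\tau\in\R$.}
\]
Shears are homeomorphisms. A PL shear maps a polyhedron to a polyhedron of the same dimension.

Fix $w$ and a continuous activation $\rho$. A map $\varphi:Z\to\R^w$ on a compact set $Z\subset\R^w$ is \emph{realizable on $Z$} if it is a uniform limit of $\rho$ networks of width $w$. If $\varphi$ is realizable on $Z$ and $\psi$ is realizable on $\varphi(Z)$, then $\psi\circ\varphi$ is realizable on $Z$: approximate $\psi$ first, and use the uniform continuity of that network near $\varphi(Z)$. If $\rho'(a)\ne0$ at some point $a$, then
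\begin{equation}\label{eq:id}
\frac{\rho(a+hu)-\rho(a)}{h\rho'(a)}\longrightarrow u\qquad(h\to0)
\end{equation}
locally uniformly in $u$, so affine maps are realizable.

\section{Minimum width with a single threshold neuron}\label{sec:main}

\paragraph{Uniform approximation with $\relu$.}
Our main result is the following.

\begin{theorem}\label{thm:relu}
For all $d_x,d_y\ge1$ and every $s\ge1$, $\relu$+$\step_s$ networks of width $w$ are dense in $C(\K,\R^{d_y})$ if and only if $w\ge\max\{d_x+1,d_y\}$.
\end{theorem}

The case $s=1$ strengthens Theorem~3 of \citet{park21}, where $s$ is unbounded. The threshold neuron cannot be dropped. For example, when $d_x=d_y=8$ the minimum width is $16$ without it \citep{chu26} and $9$ with it. The next bound shows that the saving is linear in the dimension. It is a simple variant of the argument of \citet{chu26}, and we include it only for this comparison.

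\begin{proposition}\label{prop:zero}
Let $\rho$ be continuous and monotone, and let $d_x=d_y=d\ge2$. If $\rho$ networks of width $w$ are dense in $C(\K,\R^d)$, then $w\ge\lfloor3d/2\rfloor$.
\end{proposition}

\paragraph{General activations.}
Passing from $\relu$ to other activations costs no width.

\begin{theorem}\label{thm:general}
Let $\rho$ be nonaffine and piecewise $C^2$, and let $s\ge1$. Then $\rho$+$\step_s$ networks of width $w$ are dense in $C(\K,\R^{d_y})$ if $w\ge\max\{d_x+1,d_y\}$. If $\rho$ is monotone, this condition is also necessary.
\end{theorem}

\paragraph{Residual networks.}
In a residual block, the threshold neuron does not occupy a coordinate of the state. A second threshold neuron then removes the $+1$.

\begin{theorem}\label{thm:res}
Let $\max\{d_x,d_y\}\ge2$ and $s\ge2$. Residual $\relu$+$\step_s$ networks of width $w$ are dense in $C(\K,\R^{d_y})$ if and only if $w\ge\max\{d_x,d_y\}$. For $s=1$, they are dense if $w\ge\max\{d_x+1,d_y\}$.
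\end{theorem}

\paragraph{Mixtures of two networks.}
A threshold neuron selects one of two continuous networks. In our construction both are accurate near the switching set, so the selection can also be soft.

\begin{corollary}\label{cor:moe}
Let $\rho$ be as in Theorem~\ref{thm:general}, $f^*\in C(\K,\R^{d_y})$, and $\varepsilon>0$. There are $\rho$ networks $f_0,f_1$ of width $\max\{d_x+1,d_y\}$ and a gate $\lambda:\K\to[0,1]$ such that $(1-\lambda)f_0+\lambda f_1$ is uniformly within $\varepsilon$ of $f^*$. The gate can be chosen either continuous or $\{0,1\}$-valued. It depends only on $\varepsilon$ and the modulus of continuity of $f^*$.
\end{corollary}

\section{Tight upper bound on minimum width}\label{sec:upper}

We first describe a coding scheme made of affine maps, shears and one threshold. We then explain how each type of network implements it.

\subsection{One-bit coding scheme}\label{sec:coding}

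As in \citet{park21}, we encode the input and then decode the codeword into the target value. Their codebook is finite. Ours is a polyhedron of about half the input dimension, which is just small enough for general position arguments at width $d_x+1$.

\paragraph{Encoder.}
Let $k=2j+1$ be odd, let $Q\ge1$ be an integer, and put $D=Q+\frac52$. Let $q:\R\to\R$ equal $i$ on $[i-\frac13,i+\frac13]$ for each integer $i$, and be affine in between. This continuous quantizer satisfies $|q(u)-u|\le\frac13$. It rounds a coordinate to an integer unless that coordinate is close to a half-integer. Our one bit decides whether to shift all coordinates by a half-integer first, so that a \emph{majority} of them are rounded. For $u\in[0,Q]^k$ and $b\in\{0,1\}$, define
\[
\vote(u)=\operatorname{median}\big(\operatorname{dist}(u_1,\mathbb Z),\dots,\operatorname{dist}(u_k,\mathbb Z)\big)-\tfrac14,
\qquad
\enc(u,b)=q(u+bD\mathbf 1),
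\]
where $q$ acts on each coordinate. We call $b=0$ \emph{admissible} for $u$ if $\vote(u)\le\frac1{12}$, and $b=1$ admissible if $\vote(u)\ge-\frac1{12}$. The codebook is
\[
P_k=\big\{p\in[0,Q]^k\cup[Q+2,2Q+3]^k:\text{ at least $j+1$ coordinates of $p$ are integers}\big\}.
\]
Set $\rd(p)=p$ on the first cube and $\rd(p)=p-D\mathbf 1$ on the second. The cubes are disjoint, so $\rd$ is continuous.

\begin{lemma}\label{lem:enc}
The polyhedron $P_k$ has dimension $j$. If $|e|\le\frac1{12}$, then $\step(\vote(u)+e)$ is admissible for $u$. If $b$ is admissible for $u$, then $\enc(u,b)\in P_k$ and $\|\rd(\enc(u,b))-u\|\le\frac13$.
\end{lemma}
\begin{proof}
The first two statements follow from the definitions. If $b=0$ is admissible, at least $j+1$ coordinates of $u$ are within $\frac13$ of $\mathbb Z$. If $b=1$ is admissible, at least $j+1$ coordinates are at distance at least $\frac16$ from $\mathbb Z$, and they are within $\frac13$ of $\mathbb Z$ after adding $D$. In both cases $q$ maps these coordinates to integers, and it moves no coordinate by more than $\frac13$.
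\end{proof}

Geometrically, the encoder splits a cube into neighborhoods of a grid skeleton and of its dual skeleton. This splitting is classical in dimension theory. Shifted grids also underlie the coverings of \citet{ostrand65}, and \citet{lu21} use medians of shifted networks to obtain uniform bounds at the cost of extra width.

\paragraph{Decoder.}
If $d_x$ is odd, we encode all coordinates, and the codebook has dimension $(d_x-1)/2$. If $d_x$ is even, we leave one coordinate $t$ unencoded, and the codebook is $P_{d_x-1}\times[0,1]$, of dimension $d_x/2$. The decoder must move each codeword close to its target value.

\begin{lemma}\label{lem:dec}
Let $P$ be a polyhedron of dimension at most $j$, and let $\varepsilon>0$.
\begin{itemize}
\item[(a)] Suppose $P\subset\R^w$ and $w\ge2j+2$. For every continuous $c:P\to\R^w$ there is a composition $\Psi$ of PL shears with $\|\Psi(p)-c(p)\|\le\varepsilon$ on $P$.
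\item[(b)] Suppose $P\subset\R^{w-1}$ and $w\ge2j+3$. For every continuous $c:P\times[0,1]\to\R^w$ there are a composition $\Psi$ of PL shears and an increasing PL map $\theta:[0,1]\to[0,1]$ with $\|\Psi(p,\theta(t))-c(p,t)\|\le\varepsilon$ on $P\times[0,1]$.
\end{itemize}
\end{lemma}

In both cases $w\ge d_x+1$ meets the hypothesis. The product structure in (b) is important. A general polyhedron of dimension $d_x/2$ in $\R^{d_x+1}$ may contain cycles that $c$ links, and no homeomorphism changes linking parity. For a product, we can drag the lower-dimensional end $P\times\{1\}$ along the target and leave the rest behind it as a trail. The proof, in Appendix~\ref{app:dec}, uses general position in the style of PL engulfing \citep{rourke72}.

\subsection{Tight upper bound for $\relu$ networks (Theorem~\ref{thm:relu})}

The encoder has a spare neuron at every step, so the method of \citet{hanin17} implements it. The decoder may have none. This is a real difficulty for $\relu$: a layer of width $w$ preserves a convex region of $\R^w$ and flattens everything outside it. That property drives the lower bound in Theorem~2 of \citet{park21}, and the simulation of diffeomorphisms by \citet{hwang23} spends an extra neuron for $\relu$. The next lemma shows that no extra neuron is needed on our codebook.

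\begin{lemma}\label{lem:shear}
Let $w\ge2$ and $\rho=\relu$. A shear in direction $v$ is realizable on a compact set $Z\subset\R^w$ in each of the following cases:
\begin{itemize}
\item[(i)] no two distinct points of $Z$ differ by a multiple of $v$;
\item[(ii)] $Z$ is a polyhedron and $2\dim Z+1\le w$.
\end{itemize}
\end{lemma}

For (ii), we cut $Z$ into parallel slices and gradually bend it along a steep parabola. After bending, a half-space can isolate a thin slab around any slice. The slices have such low dimension that the slab projects injectively in almost every direction parallel to them, which frees a neuron inside that half-space. We then move the slices one slab at a time and undo the bending. The details are in Appendices~\ref{app:over} and~\ref{app:shear}.

\subsection{Tight upper bound for general activations (Theorem~\ref{thm:general})}

The scheme uses the activation only through \eqref{eq:id} and Lemma~\ref{lem:shear}. It is therefore enough to extend that lemma.

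\begin{lemma}\label{lem:act}
Lemma~\ref{lem:shear} holds for every nonaffine piecewise $C^2$ activation $\rho$.
\end{lemma}

If $\rho$ has a corner, it simulates $\relu$ at width one. Otherwise its Taylor expansion supplies a quadratic vector field, which generates all shears. The proof is in Appendix~\ref{app:act}, and Appendix~\ref{app:main} assembles the network.

\subsection{Tight upper bound for residual networks (Theorem~\ref{thm:res})}

Residual blocks approximate shears directly. To take a vote without a spare coordinate, we add a large multiple of the vote to another coordinate, threshold that coordinate, and subtract the vote again. The first threshold neuron encodes one coordinate, and the second encodes an odd number of the others. This gains the one dimension needed to apply Lemma~\ref{lem:dec} with $w=d_x$. See Appendix~\ref{app:res}.

\section{Tight lower bound on minimum width}\label{sec:lower}

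For $\relu$, the lower bound is part of Theorem~3 of \citet{park21}. We give a short proof for all continuous monotone activations and any number of threshold neurons.

\subsection{A topological property of narrow networks}

The following observation is standard; see \citet{johnson19} and \citet{chu26}.

\begin{lemma}\label{lem:inj}
Let $\rho$ be continuous and monotone, and let $N\ge n$. Suppose $G:\R^n\to\R^N$ is a composition of affine maps and coordinatewise applications of $\rho$, with all intermediate dimensions at most $N$. Then $G$ is a locally uniform limit of continuous injections.
\end{lemma}

The proof is recalled in Appendix~\ref{app:lower}. Take $N=n=d_x$, and let $x_0$ be the center of $\K$. We claim that for every $v\ne0$,
\begin{equation}\label{eq:ray}
G(x_1)=G(x_0)+\tau v\quad\text{for some $x_1\in\partial\K$ and $\tau\ge0$.}
\end{equation}
If $G$ is injective, the ray from $G(x_0)$ in direction $v$ meets the boundary of $G(\K)$, which lies in $G(\partial\K)$ by invariance of domain. The general case follows from Lemma~\ref{lem:inj} by passing to a convergent subsequence of the pairs $(x_1,\tau)$.

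\subsection{Counterexamples}

If $w<d_y$, the image of a network lies in a hyperplane. The network then cannot approximate a function whose image contains $d_y+1$ affinely independent points. This also applies to residual networks.

Next let $w\le d_x$, and let the first coordinate of $f^*$ be $\|x-x_0\|$. It equals $0$ at $x_0$ and $\frac12$ on $\partial\K$. Pad all hidden layers of $f$ to $d_x$ neurons. If $f$ has a threshold neuron, let $G$ be the preactivation vector of the first layer containing one, say in position $i$. Apply \eqref{eq:ray} with $v=e_i$ if $G_i(x_0)\ge0$, and with $v=-e_i$ otherwise. That layer has the same output at $x_0$ and $x_1$, so $f(x_1)=f(x_0)$. If $f$ has no threshold neuron, let $G$ be the output of the last hidden layer, and choose $v$ along which the first output coordinate does not increase. In both cases the first coordinate of $f$ is no larger at $x_1$ than at $x_0$, so the error is at least $\frac14$.

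Finally, if a residual network has $w<d_x$, its input map is constant on a line through $x_0$, and the same $f^*$ applies. This proves the lower bounds in Theorems~\ref{thm:relu}, \ref{thm:general} and~\ref{thm:res}.

\section{Conclusion}\label{sec:conclusion}

A single binary decision removes the topological obstruction that forces uniformly universal networks to be wider than $\max\{d_x+1,d_y\}$. In the spirit of \citet{smale87}, who counted the branchings needed by real algorithms, approximation at this width needs at most one branching, whatever the dimension and the accuracy.

Our proofs give no useful bound on the depth or on the size of the weights. We also leave open whether one threshold neuron suffices for residual networks of width $\max\{d_x,d_y\}$, and whether Theorem~\ref{thm:general} is tight for nonmonotone activations.

\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

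\section{Proofs of upper bounds}\label{app:upper}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:relu} and~\ref{thm:general}, and of Corollary~\ref{cor:moe}}\label{app:main}

Let $\rho$ be nonaffine and piecewise $C^2$, and put $w=\max\{d_x+1,d_y\}$. We regard shorter vectors as elements of $\R^w$ by inserting zero coordinates. Thus $f^*$ takes values in $\R^w$. Extend $f^*$ to $\R^{d_x}$ by composing it with the nearest-point projection onto $\K$. Given $\varepsilon>0$, choose $Q$ so that $\|f^*(x)-f^*(\tilde x)\|\le\varepsilon$ whenever $\|x-\tilde x\|\le1/(3Q)$.

\paragraph{The ideal computation.}
Let $k=2j+1$ be the largest odd number not exceeding $d_x$. Write $x=(x',t)$ with $x'\in[0,1]^k$. If $d_x$ is odd, $t$ and $\theta$ are omitted throughout. Define
\[
c(p,t)=f^*\big(\rd(p)/Q,\;t\big),\qquad p\in P_k,\ t\in[0,1].
\]
If $d_x$ is odd then $w\ge2j+2$, and if $d_x$ is even then $w\ge2j+3$. Lemma~\ref{lem:dec} therefore provides $\Psi$ and $\theta$ for $c$ and $\varepsilon$. On the compact set
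\[
\mathcal A=\{(x,b):x\in\K,\ b\text{ is admissible for }Qx'\},
\]
define $\Phi(x,b)=\Psi\big(\enc(Qx',b),\theta(t)\big)$. By Lemma~\ref{lem:enc},
\begin{equation}\label{eq:ideal}
\|\Phi(x,b)-f^*(x)\|\le2\varepsilon\qquad\text{for all }(x,b)\in\mathcal A.
\end{equation}

\paragraph{The map $\Phi$ is realizable on $\mathcal A$.}
An affine map sends $(x,b)$ to $(Qx'+bD\mathbf 1,t)$. This leaves at least one of the $w$ coordinates equal to zero. To apply $q$ or $\theta$ to a coordinate, write the new value into the zero coordinate by a shear. This shear is realizable by case~(i) of Lemmas~\ref{lem:shear} and~\ref{lem:act}. An affine map then moves the value into place and restores the zero.

After these steps, the state lies in $P_k$ or in $P_k\times[0,1]$. In either case it lies in a polyhedron $Z$ with $2\dim Z+1\le w$. PL shears preserve this condition, so $\Psi$ is realizable on $Z$ by repeated use of case~(ii).

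\paragraph{The network.}
Choose a $\rho$ network $G$ of width $w$ that is within $\varepsilon$ of $\Phi$ on $\mathcal A$. Choose $\eta\in(0,\frac1{12}]$ so that $\|G(\tilde x,b)-G(x,b)\|\le\varepsilon$ whenever $(x,b)\in\mathcal A$ and $\|\tilde x-x\|\le2\eta$. By case~(i), some $\rho$ network of width $w$ approximates $x\mapsto(x,\vote(Qx'))$ within $\eta$ on $\K$.

Append to that network one layer of $d_x+1$ neurons. One of them applies $\step$ to the approximate vote. The other $d_x$ pass on the approximation of $x$ with additional error at most $\eta$, using \eqref{eq:id}. We obtain $(\tilde x,b)$ with $\|\tilde x-x\|\le2\eta$, and $(x,b)\in\mathcal A$ by Lemma~\ref{lem:enc}. Now apply $G$. The resulting network has width $w$ and exactly one $\step$ neuron. By \eqref{eq:ideal}, its error is at most $4\varepsilon$ at every point of $\K$.

\paragraph{The corollary.}
Put $f_b=G(\cdot,b)$. This network has error at most $3\varepsilon$ wherever $b$ is admissible. Hence any gate $\lambda:\K\to[0,1]$ works if it equals $0$ where $\vote(Qx')<-\frac1{12}$ and equals $1$ where $\vote(Qx')>\frac1{12}$. Such a gate can be chosen continuous or $\{0,1\}$-valued, depending only on $Q$. \qed

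\subsection{Proof of the upper bounds in Theorem~\ref{thm:res}}\label{app:res}

Compositions of residual $\relu$ blocks approximate the following maps on compact sets.
\begin{itemize}
\item \emph{Shears.} A continuous function that is constant along $v$ is a locally uniform limit of sums $\sum_i\alpha_i\relu(\langle a_i,z\rangle+c_i)$ with $\langle a_i,v\rangle=0$. Composing the corresponding blocks adds their increments.
\item \emph{Nondecreasing PL maps of one coordinate.} It suffices to treat strictly increasing maps. On a compact interval, such a map is a composition of a translation and maps $u\mapsto u+\alpha\relu(u-c)$ with $\alpha>-1$, obtained by setting the slopes from left to right.
\end{itemize}

\paragraph{Encoding a group of coordinates.}
Let $I$ be a set of coordinates of odd size, and let $i\notin I$. Suppose that $z_I\in[0,Q]^I$ and $|z_i|\le C$, where $C\ge1$. Let $g$ be a continuous function with $g(u)=g(u+D\mathbf 1)=\vote(u)$ for $u\in[0,Q]^I$. It exists because the two cubes are disjoint. Put $\Lambda=24C$, and perform the steps
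\[
z_i\leftarrow z_i+\Lambda g(z_I),\qquad
z_I\leftarrow z_I+\step(z_i)D\mathbf 1,\qquad
z_i\leftarrow z_i-\Lambda g(z_I),\qquad
z_I\leftarrow q(z_I).
\]
The second step is one $\step$ block, and the other steps are of the two types above. By Lemma~\ref{lem:enc}, the bit $b$ computed in the second step is admissible for $z_I$. This remains true if the input to $\step$ has an error of at most $C$. The four steps replace $z_I$ by $\enc(z_I,b)$ and leave the other coordinates unchanged.

\paragraph{Two threshold neurons.}
By adding unused inputs and zero outputs, assume $d_x=d_y=w\ge2$. Let $2j+2$ be the largest even number not exceeding $w$. Multiply the first $2j+2$ coordinates by $Q$. Encode the group $\{1\}$ using $i=2$, and then the group $\{2,\dots,2j+2\}$ using $i=1$.

The polyhedron $P=P_1\times P_{2j+1}$ has dimension $j$. If $w=2j+2$, the state now lies in $P$. If $w=2j+3$, it lies in $P\times[0,1]$. These are the two cases of Lemma~\ref{lem:dec}. As in Appendix~\ref{app:main}, we obtain a decoder made of shears and $\theta$, such that the total error is at most $2\varepsilon$ for every admissible choice of the two bits.

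The computation has three continuous stages separated by two $\step$ blocks. The ideal inputs to each stage, over all $x$ and all admissible bits, form a compact set. Approximate the stages on these sets by $\relu$ blocks, starting with the last. Choose each earlier approximation accurately enough for the moduli of continuity of the later ones, and so that each input to $\step$ has error at most $1$. The actual bits are then admissible, and the total error can be made at most $3\varepsilon$.

\paragraph{One threshold neuron.}
If $w\ge\max\{d_x+1,d_y\}$, encode the single group $x'$ of Appendix~\ref{app:main}, using a zero coordinate as $z_i$. Then decode as in that appendix. \qed

\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

We first show how to move one polyhedron while fixing another.

\begin{lemma}\label{lem:move}
Let $E,R\subset\R^w$ be disjoint polyhedra, with $R$ possibly empty, such that
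\[
\dim E+\max\{\dim E,\dim R\}\le w-2.
\]
Let $c:E\to\R^w$ be continuous with $\|c(z)-z\|\le\delta$ on $E$. For every $\varepsilon>0$ there is a composition $\Theta$ of PL shears that fixes $R$ pointwise, satisfies $\|\Theta-c\|\le\varepsilon$ on $E$, and satisfies $\|\Theta-\id\|\le2\delta$ on $\R^w$.
\end{lemma}
\begin{proof}
Choose a PL map $a=(a_1,\dots,a_w):E\to[-\delta,\delta]^w$ within $\varepsilon/2$ of $c-\id$. Choose $\kappa\in(0,1/w)$ with $w\kappa\delta\le\varepsilon/2$. Starting from $\Theta_0=\id$, we construct compositions $\Theta_i$ of PL shears that fix $R$ and satisfy
\[
\Theta_i(z)=z+\sum_{l\le i}a_l(z)v_l\quad\text{on }E,\qquad\text{where }\|v_l-e_l\|\le\kappa.
\]
Suppose $\Theta_{i-1}$ is given. Then $E'=\Theta_{i-1}(E)$ is a polyhedron disjoint from $R$. For a simplex $\sigma$ of $E'$ and a simplex $\tau$ of $E'$ or $R$, the set of differences $\sigma-\tau$ spans a linear subspace of dimension at most $\dim\sigma+\dim\tau+1\le w-1$. Choose $v_i$ within $\kappa$ of $e_i$ and outside these finitely many subspaces.

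The projection $\pi$ along $v_i$ is injective on $E'$, and $\pi(E')\cap\pi(R)=\emptyset$. Hence there is a PL function $g$ on $\pi(E')\cup\pi(R)$ with $g(\pi\Theta_{i-1}(z))=a_i(z)$ for $z\in E$ and $g=0$ on $\pi(R)$. Extend it to a PL function on $\R^{w-1}$ with $|g|\le\delta$. Let $\Theta_i$ be $\Theta_{i-1}$ followed by the shear $z\mapsto z+g(\pi z)v_i$.

The map $\Theta=\Theta_w$ is within $\varepsilon/2+w\kappa\delta\le\varepsilon$ of $c$ on $E$. It moves every point of $\R^w$ by a vector $\sum_i\alpha_iv_i$ with $|\alpha_i|\le\delta$, whose norm is at most $\delta(1+w\kappa)\le2\delta$.
\end{proof}

Part~(a) of Lemma~\ref{lem:dec} is the case $E=P$, $R=\emptyset$.

For part~(b), we prove the bound $6\varepsilon$, which suffices. Choose $M$ so that $\|c(p,t)-c(p,t')\|\le\varepsilon$ whenever $|t-t'|\le1/M$, and put $c_i=c(\cdot,i/M)$. We construct compositions $\Psi_0,\dots,\Psi_M$ of PL shears and numbers $0<\theta_0<\dots<\theta_M<1$ such that
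\begin{align}
&\|\Psi_i(p,u)-c_i(p)\|\le\varepsilon&&\text{for }p\in P,\ u\in[\theta_i,1],\label{eq:head}\\
&\Psi_{i+1}=\Psi_i\text{ on }P\times[0,\theta_i],&&\|\Psi_{i+1}-\Psi_i\|\le4\varepsilon\text{ on }\R^w.\label{eq:trail}
\end{align}
By part~(a), choose $\Psi_0$ with $\|\Psi_0(p,1)-c_0(p)\|\le\varepsilon/2$ on $P$. Then \eqref{eq:head} holds for $\theta_0$ close enough to $1$.

Given $\Psi_i$ and $\theta_i$, let
\[
E=\Psi_i(P\times\{1\}),\qquad R=\Psi_i(P\times[0,\theta_i]).
\]
These polyhedra are disjoint. Their dimensions are at most $j$ and $j+1$, and $2j+1\le w-2$. The map $\Psi_i(p,1)\mapsto c_{i+1}(p)$ moves points of $E$ by at most $2\varepsilon$. Apply Lemma~\ref{lem:move} to it, with $\delta=2\varepsilon$ and accuracy $\varepsilon/2$, and put $\Psi_{i+1}=\Theta\circ\Psi_i$. Then \eqref{eq:trail} holds, and \eqref{eq:head} holds for $i+1$ if $\theta_{i+1}$ is close enough to $1$.

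Let $\Psi=\Psi_M$, and let $\theta$ interpolate linearly between the values $\theta(i/M)=\theta_i$. If $t\in[i/M,(i+1)/M]$, then $\theta(t)\in[\theta_i,\theta_{i+1}]$, so $\Psi(p,\theta(t))=\Psi_{i+1}(p,\theta(t))$ by \eqref{eq:trail}. This point is within $4\varepsilon$ of $\Psi_i(p,\theta(t))$. It is therefore within $5\varepsilon$ of $c_i(p)$ and within $6\varepsilon$ of $c(p,t)$. \qed

\subsection{Proof of Lemma~\ref{lem:shear}(i)}\label{app:over}

We prove a stronger statement, which needs injectivity only in a half-space and leaves the rest of $Z$ in place. The proof adapts the growing-ball argument of \citet{hanin17}.

\begin{lemma}\label{lem:over}
Let $w\ge2$ and $\rho=\relu$. Let $Z\subset\R^w$ be compact, let $v\ne0$, and let $\ell$ be a nonconstant affine function that is constant along $v$. Suppose that no two distinct points of $Z\cap\{\ell\ge0\}$ differ by a multiple of $v$. If $g:Z\to\R$ is continuous and vanishes on $Z\cap\{\ell\le0\}$, then $z\mapsto z+g(z)v$ is realizable on $Z$.
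\end{lemma}

Lemma~\ref{lem:shear}(i) follows by choosing $\ell$ positive on $Z$.

\begin{proof}
Use coordinates $z=(x,y)\in\R^{w-1}\times\R$ in which $v=(0,1)$, so that $\ell=\ell(x)$. The desired last coordinate is $h(z)=y+g(z)$. Fix $\varepsilon>0$. By compactness and the hypothesis, there is $\delta>0$ such that
\begin{equation}\label{eq:mod}
z,z'\in Z,\quad\ell(x')\ge-\delta,\quad|x-x'|\le\delta\qquad\Longrightarrow\qquad|h(z)-h(z')|\le\varepsilon.
\end{equation}
Choose an open ball in $\{\ell<0\}\subset\R^{w-1}$ that contains $x$ for every $z\in Z$ with $\ell(x)\le-\delta$. Translate its center to the origin and call its radius $R_0$. Let $R_1\ge R_0$ bound $|x|$ on $Z$. Let $M>\varepsilon$ bound $\max_Zh-\min_Zh$, and choose $\Lambda$ so large that
\[
(\varepsilon/\Lambda)^2+2R_1M/\Lambda\le\delta^2.
\]

For a constant $c$ and an affine function $\phi$, consider the \emph{clamp}
\[
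(x,y)\mapsto\big(x,\ \max\{\min\{y,\,c+\phi(x)\},\,c-\phi(x)\}\big).
\]
On a compact set, two $\relu$ layers of width $w$ compute it: in each layer, one neuron takes the maximum or minimum, and the others pass on $x$ using a large bias. We apply a sequence of clamps. Call $z\in Z$ \emph{correct} if its current last coordinate lies in $[h(z)-2\varepsilon,h(z)+2\varepsilon]$. Initially, all points with $|x|\le R_0$ are correct.

Suppose all points with $|x|\le R$ are correct, where $R_0\le R<R_1$. Put $R'=\min\{R+\varepsilon/(2\Lambda),R_1\}$. For $z'=(x',y')\in Z$ with $R\le|x'|\le R'$, consider the clamp with
\[
c=h(z'),\qquad\phi(x)=\Lambda\big(R'-\langle x,x'\rangle/|x'|\big).
\]
Note that $\ell(x')>-\delta$, because $x'$ lies outside the open ball. For $z\in Z$ with $|x|\le R'$, we have $\phi(x)\ge0$ and
\[
|x-x'|^2\le(R'-|x'|)^2+2|x'|\phi(x)/\Lambda.
\]
If $\phi(x)\le M$, this gives $|x-x'|\le\delta$, so $|h(z)-c|\le\varepsilon$ by \eqref{eq:mod}. If $\phi(x)>M$, then $h(z)\in[c-\phi(x),c+\phi(x)]$. In both cases the clamping interval meets $[h(z)-2\varepsilon,h(z)+2\varepsilon]$, so $z$ stays correct if it was correct. If $\phi(x)<\varepsilon$, the clamping interval is contained in $[h(z)-2\varepsilon,h(z)+2\varepsilon]$, so $z$ becomes correct.

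Since $\phi(x')\le\varepsilon/2$, the open sets $\{\phi<\varepsilon\}$ for the various $z'$ cover the compact set $Z\cap\{R\le|x|\le R'\}$. Apply the clamps of a finite subcover. All points with $|x|\le R'$ are then correct. After finitely many such steps, all of $Z$ is correct.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shear}(ii)}\label{app:shear}

\paragraph{Reduction.}
A continuous function that is constant along $v$ is a locally uniform limit of sums $\sum_i\gamma_i(\xi_i(z))$, where each $\gamma_i$ is PL and each $\xi_i$ is a nonzero linear form with $\xi_i(v)=0$. The shear defined by such a sum is the composition of the shears defined by its terms, and each of these preserves the hypothesis on $Z$. It therefore suffices to treat
\[
z\mapsto z+\gamma(\xi(z))v,\qquad\xi(v)=0.
\]
After perturbing $\xi$ and $v$ while keeping $\xi(v)=0$, we may assume that $\xi$ is injective on the vertices of a triangulation of $Z$.

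If $w=2$, then $Z$ is finite and case~(i) applies. Let $w\ge3$, and put $k=\lfloor(w-1)/2\rfloor\ge1$. Then $\dim Z\le k$, and every \emph{slice} $Z\cap\{\xi=a\}$ has dimension at most $k-1$. Choose affine coordinates $z=(\xi,y,u)\in\R\times\R\times\R^{w-2}$, rescaling $\gamma$ if necessary, so that $v=e_y$ and
\[
0\le\xi\le1,\qquad|y|\le1,\qquad|u|\le1\qquad\text{on }Z.
\]

\paragraph{Directions in which nearby slices project injectively.}
Consider the semialgebraic set
\[
\Gamma=\Big\{\Big(\xi(z),\frac{z-z'}{|z-z'|}\Big):z,z'\in Z,\ z\ne z',\ \xi(z)=\xi(z')\Big\}\subset[0,1]\times S^{w-2}.
\]
Its fibers over $[0,1]$ have dimension at most $2k-2$, so $\dim\Gamma\le2k-1$. For a nonempty semialgebraic set, $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$ \citep[Proposition~2.8.13]{bcr98}. Hence every fiber $\overline\Gamma_a$ of the closure has dimension at most $2k-2<w-2$, and is closed and nowhere dense in $S^{w-2}$.

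For each $a$, we can therefore choose $v_1\in\{\xi=0\}$ with nonzero $u$-component such that the directions of both $v_1$ and $v_2=v_1-e_y$ lie outside $\overline\Gamma_a$. These directions also lie outside the fibers over a neighborhood of $a$. Since the $u$-components are nonzero, there are $c_1,c_2\in\R^{w-2}$ such that the form $y+\langle c_i,u\rangle$ vanishes on $v_i$.

By compactness of $[0,1]$, there are $\eta>0$ and $C\ge1$ with the following property. For every $a\in[0,1]$ there are such $v_i$ and $c_i$, of Euclidean norm at most $C$, for which
\begin{equation}\label{eq:free}
\text{no two distinct points of a slice with $|\xi-a|\le\eta$ differ by a multiple of $v_1$ or $v_2$.}
\end{equation}

\paragraph{Moving the slices of a bent copy.}
For a continuous $\alpha:[0,1]\to\R$, let
\[
Z[\alpha]=\{(\xi,y-\alpha(\xi),u):(\xi,y,u)\in Z\}.
\]
Write $\alpha\to\alpha'$ if the map $z\mapsto z+(\alpha(\xi)-\alpha'(\xi))e_y$, which sends $Z[\alpha]$ onto $Z[\alpha']$, is realizable on $Z[\alpha]$. This relation is transitive, and it holds when $\alpha-\alpha'$ is constant. Our goal is $0\to-\gamma$. Put
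\[
B=1+\max_{[0,1]}|\gamma|,\qquad E=1+B+2C+C^2,\qquad\lambda=\max\Big\{1,\frac{2E+3}{\eta^2}\Big\},
\]
and, for $r\in[0,1]$, define the bending profile $m_r(\xi)=\lambda\max\{\xi^2,r^2\}$.

\medskip\noindent\emph{Claim. If $p,p':[0,1]\to[-B,B]$ are continuous and agree on $[0,r)$, then $p+m_r\to p'+m_r$.}

\medskip
Using a partition of unity on $[r,1]$, we can pass from $p$ to $p'$ in finitely many small steps, through functions that lie pointwise between them. We may thus assume that $\beta=p'-p$ satisfies $|\beta|\le1$ and vanishes outside $J=\{\xi:|\xi-a|\le1/\lambda\}$, for some $a\in[r,1]$. Take the vectors $v_i,c_i$ belonging to $a$. The required map $z\mapsto z-\beta(\xi)e_y$ is the composition of two moves,
\[
z\mapsto z-\beta(\xi)v_1\qquad\text{followed by}\qquad z\mapsto z+\beta(\xi)v_2.
\]
We verify the hypotheses of Lemma~\ref{lem:over} for the $i$-th move, using
\[
\ell_i(z)=y+\langle c_i,u\rangle+\lambda(2a\xi-a^2)+E+3,
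\]
which is constant along $v_i$. Let $\Delta(\xi)=m_r(\xi)-\lambda(2a\xi-a^2)$. On $Z[p+m_r]$, and on its image under the first move, we have
\begin{equation}\label{eq:ell}
\big|\ell_i(z)-(E+3-\Delta(\xi))\big|\le E.
\end{equation}
Indeed, the original coordinates $y$ and $u$ contribute at most $1+C$, the function $p$ contributes at most $B$, and the first move contributes at most $C+C^2$.

For $\xi\in J$, the inequality $r\le a$ gives
\[
\Delta(\xi)\le\max\{\lambda(\xi-a)^2,\ 2\lambda a(a-\xi)\}\le2.
\]
By \eqref{eq:ell}, $\ell_i>0$ at all points with $\xi\in J$. Thus $\beta(\xi)=0$ wherever $\ell_i\le0$.

For every $\xi$ we also have $\Delta(\xi)\ge\lambda(\xi-a)^2$. By \eqref{eq:ell}, $\ell_i\ge0$ implies $\lambda(\xi-a)^2\le2E+3$, and hence $|\xi-a|\le\eta$. Two points that differ by a multiple of $v_i$ lie in the same slice, and every slice of the current set is a translate of the corresponding slice of $Z$. So \eqref{eq:free} gives the required injectivity on $\{\ell_i\ge0\}$. Lemma~\ref{lem:over} applies to both moves, which proves the claim.

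\paragraph{Bending and unbending.}
Suppose $0\le r'<r\le1$ and $\lambda(r^2-r'^2)\le1$. Then
\[
m_r=m_{r'}-\beta+\lambda(r^2-r'^2),
\]
where $\beta$ is continuous, takes values in $[0,1]$, and vanishes on $[0,r']$. For $p\in\{0,-\gamma\}$, both $p$ and $p-\beta$ are bounded by $B$. The claim, with $r'$ in place of $r$, gives $p+m_r\to p+m_{r'}$ and $p+m_{r'}\to p+m_r$. Finitely many such steps connect $r=1$ to $r=0$, and $m_1$ is constant. Using the claim once more with $r=0$ for the middle arrow, we obtain
\[
0\ \to\ m_0\ \to\ -\gamma+m_0\ \to\ -\gamma.
\]
Thus $z\mapsto z+\gamma(\xi)e_y$ is realizable on $Z$. \qed

\subsection{Proof of Lemma~\ref{lem:act}}\label{app:act}

A nonaffine piecewise $C^2$ function either has a corner, or is $C^2$ near a point $a$ with $\rho'(a)\rho''(a)\ne0$.

\paragraph{A corner.}
We show that $\relu$ is a locally uniform limit of $\rho$ networks of width one; compare the $\relu$-like activations of \citet{kim24}. Rescaling around the corner gives, in the limit, a function with two different slopes on the two half-lines. After reflection and normalization, it has the form $m(u)=u$ for $u\ge0$ and $m(u)=\kappa u$ for $u\le0$, with $\kappa\in[-1,1)$.

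For $L>0$, the map $u\mapsto m(u+L/2)-L/2$ fixes $[0,\infty)$ and sends $[-L,0]$ into $[-\mu L,0]$, where $\mu=\max\{1,1+\kappa\}/2<1$. Composing these maps for $L,\mu L,\mu^2L,\dots$ approximates $\relu$ uniformly on $[-L,\infty)$. Hence every $\relu$ network is a locally uniform limit of $\rho$ networks of the same width, and Lemma~\ref{lem:shear} transfers to $\rho$.

\paragraph{A curved piece.}
In this case every shear is realizable on every compact set. The argument follows the vector field method of \citet{andersen92}; see \citet{duan23} for a related use in approximation theory.

Call a polynomial vector field $V$ \emph{attainable} if, on every compact set, there are realizable maps equal to $\id+hV+o(h)$ uniformly as $h\to0$, for both signs of $h$. We use three facts.
\begin{enumerate}
\item Attainable fields form a vector space containing the affine fields. For sums, compose the corresponding maps.
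\item Let $S$ and $S^{-1}$ be polynomial maps that are realizable on all compact sets. Then the pushforward by $S$ of an attainable field is attainable, by conjugation and Taylor's formula.
\item If $g$ is constant along $v$ and $g\,v$ is attainable, then the shear $z\mapsto z+g(z)v$ is realizable on all compact sets. It is the time-one flow of $g\,v$, and Euler's method with local error $o(h)$ converges to it.
\end{enumerate}
The expression in \eqref{eq:id} equals $u+hcu^2+o(h)$, where $c=\rho''(a)/(2\rho'(a))\ne0$. Use it with parameter $h$ in the first coordinate and with parameter $h^2$ in the others. This shows that $z_1^2e_1$ is attainable. By a linear change of coordinates, so is $z_1^2(e_1+e_2)$. Hence $z_1^2e_2$ is attainable.

Suppose $z_1^ke_2$ is attainable, with $k\ge2$. Then the shears $S_\tau(z)=z+\tau z_1^ke_2$ are realizable for all $\tau\in\R$. The pushforward of the linear field $z_2e_1$ by $S_\tau$ is
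\[
(z_2-\tau z_1^k)\,(e_1+\tau kz_1^{k-1}e_2).
\]
Its $\tau^2$ coefficient, $-kz_1^{2k-1}e_2$, is a linear combination of its values at $\tau=0,\pm1$, and is therefore attainable. So $z_1^ke_2$ is attainable for arbitrarily large $k$. Translations in $z_1$ and linear combinations give all lower powers.

By linear changes of coordinates, $\xi(z)^kv$ is attainable for all $k$ and all linear forms $\xi$ with $\xi(v)=0$. These powers span the polynomials that are constant along $v$. All polynomial shears are thus realizable, and the Weierstrass theorem gives all shears. \qed

\section{Proofs of lower bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:inj}}

Pad the input and all intermediate layers to dimension $N$, giving the added neurons zero outgoing weights. Perturb every square weight matrix to an invertible one. Replace $\rho(u)$ by the strictly monotone function $\rho(u)\pm\eta u$, with the sign chosen to match $\rho$. The resulting maps are continuous and injective, and they converge locally uniformly to $G$ as the perturbations tend to zero. \qed

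\subsection{Proof of Proposition~\ref{prop:zero}}

Put $k=\lfloor d/2\rfloor-1$, and rescale the domain to $\K=[-2,2]^d$, which contains the standard sphere $S^k$. By Whitney's theorem, $\mathbb{RP}^k$ immerses in $\R^d$. Pulling back gives an immersion $\beta:S^k\to\R^d$ with $\beta(-x)=\beta(x)$. Its normal bundle is stably trivial and has rank $d-k>k$, so it is trivial. The standard sphere also has trivial normal bundle. Hence $\beta$ extends to a local diffeomorphism on a neighborhood of $S^k$. After shrinking that neighborhood, extend this map to a continuous $f^*:\K\to\R^d$.

Let $B^d$ be the closed Euclidean unit ball. The inverse function theorem and compactness give $\delta>0$ and a continuous map $\psi:S^k\times B^d\to\K$ such that
\[
f^*(\psi(x,u))=\beta(x)+\delta u,\qquad|\psi(x,u)-x|<1.
\]
In particular, $\psi(x,u)\ne\psi(-x,-u)$.

Suppose networks of width $d+k$ are dense. By Lemma~\ref{lem:inj}, there is a continuous injection $G=(g,h):\K\to\R^d\times\R^k$ with $|g-f^*|<\delta$. The map
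\[
\Phi(x,u)=G(\psi(x,u))-G(\psi(-x,-u))
\]
is odd and has no zero on $S^k\times B^d$. Its $\R^d$-component is at distance less than $2\delta$ from $2\delta u$. Extend it to $B^{k+1}\times S^{d-1}$ by
\[
\Phi(y,u)=|y|\,\Phi(y/|y|,u)+(1-|y|)\,(2\delta u,0),
\]
where the first term is zero at $y=0$. There $|u|=1$, so the $\R^d$-component is nonzero. We have obtained a continuous odd map without zeros from $\partial(B^{k+1}\times B^d)\cong S^{d+k}$ to $\R^{d+k}$. This contradicts the Borsuk--Ulam theorem. Therefore $w\ge d+k+1=\lfloor3d/2\rfloor$. \qed

\end{document}
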